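# Sharp Stability of the Hashin–Shtrikman Bulk Bound for Planar Symmetric Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Stylized topology design asks a periodic pattern to be stiff and to have a prescribed appearance. The Hashin–Shtrikman bound gives the largest possible bulk modulus, but it does not say what a departure from the optimal shapes costs. We determine this cost in the plane for linearly elastic mixtures of an isotropic solid with a phase that is $\varepsilon$ times as stiff, where $0\le\varepsilon\le1/2$. A measurable periodic pattern at $L^1$ distance $d$ from the optimal patterns of the same volume misses the bound by at least $c\,d^3/(d+\varepsilon)$, with $c$ depending only on the solid. For each of the 17 planar groups and each volume fraction, this rate is attained for small $d$, up to a factor independent of $\varepsilon$. The sharp exponent is therefore two for voids and three for two elastic phases. In every dimension $n\ge2$, we also prove stability with exponent $n+1$ and show that a measurable pattern is optimal exactly when its Newtonian potential is convex.

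## 1. Introduction

Perforated panels, ornamental screens and lattice materials must carry load while following a visual design. Lin et al. (2026) generate such patterns under planar symmetry constraints. Their topology design task balances the homogenized bulk modulus against losses for style, volume and connectivity. Behind this balance lies a basic question: how much freedom of shape does a stiff pattern have?

The best possible modulus is classical (Hashin & Shtrikman, 1963), and many structures attain it. However, a generative method returns an irregular pattern that is at best nearly optimal. To understand such outputs we need a stability theorem, which says that a small loss of stiffness forces closeness to an exactly optimal pattern.

The difficulty is that the optimal patterns have no fixed topology or length scale. They do not form a compact set in $L^1$, and there is no single shape around which to linearize. We instead add material to the given pattern until its potential becomes convex. Either a small amount suffices, or there is a convex function whose Hessian is singular throughout the weak phase. A determinant estimate shows that the second case forces a loss of stiffness.

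This argument leads to three results.

(i) **Sharp planar stability.** The least loss at a small distance $d$ from the optimal patterns is of order $d^3/(d+\varepsilon)$, for every planar group (Theorem 3.3).

(ii) **Description of all optimal patterns.** Optimality is equivalent to convexity of the potential, with no regularity assumption. Gray densities with convex potential correspond one-to-one to measures on the unit cell, and the correspondence respects symmetry (Theorem 3.2).

(iii) **Stability in every dimension.** The loss is at least $c\,d^{n+1}$ (Theorem 3.4). For $n\ge3$ we do not determine the sharp exponent.

**Organization.** Section 2 fixes the model. Section 3 states the theorems, and Section 4 applies them to design. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2. Preliminaries

**Symmetric masks.** Let $G$ be a crystallographic group in $\mathbb R^n$, $n\ge2$, with translation lattice $L$. Scale $\mathbb T=\mathbb R^n/L$ to have volume one. Integrals and norms are over $\mathbb T$ unless marked otherwise.

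A *density* is a measurable function $f:\mathbb T\to[0,1]$, and its *volume* is $\int f$. A *mask* is a density $\rho$ with values in $\{0,1\}$. All masks have a fixed volume $\rho_0\in(0,1)$, and we write $S=\{\rho=1\}$ and $V=\{\rho=0\}$. Densities that agree almost everywhere are identified.

**Bulk modulus.** For a symmetric matrix $A$, let $|A|$ be its Frobenius norm and $A^D$ its trace-free part. Given $\kappa,\mu>0$ and $\varepsilon\in[0,1/2]$, put
$$C_\rho A=E\,\big(\kappa(\operatorname{tr}A)I+2\mu A^D\big),\qquad E=\varepsilon+(1-\varepsilon)\rho .$$
The case $\varepsilon=0$ describes voids. With $\nabla_S$ the symmetric gradient, the homogenized bulk modulus is
$$\kappa^H(\rho)=\inf_{v\in H^1(\mathbb T;\mathbb R^n)}\int C_\rho\big(\tfrac1nI+\nabla_Sv\big):\big(\tfrac1nI+\nabla_Sv\big).$$
On binary masks, the mechanical objective of Lin et al. is $4\kappa^H$, with $n=2$ and $\varepsilon=10^{-6}$.

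Put $m=2\mu(n-1)/n$. The Hashin–Shtrikman bound $\kappa^{HS}$ is defined by
$$\frac1{\kappa^{HS}+m}=\frac{\rho_0}{\kappa+m}+\frac{1-\rho_0}{\varepsilon\kappa+m}.$$
The *deficit* of a mask is $\mathcal D(\rho)=\kappa^{HS}-\kappa^H(\rho)\ge0$. We call $\rho$ *optimal* if its deficit vanishes, and set
$$d(\rho)=\inf\{\|\rho-\rho'\|_1:\ \rho'\text{ is an optimal mask}\}.$$

**Potentials.** The *potential* of a density $f$ of volume $t$ is
$$w_f(x)=\frac t{2n}|x|^2+u_f(x),\qquad \Delta w_f=f,$$
where $u_f$ is periodic with mean zero. Let $\mathcal K_t$ be the set of densities of volume $t$ whose potential is convex. This set is convex and weak\* compact.

## 3. Optimal and Nearly Optimal Patterns

### 3.1. Representation of Optimal Masks

The classical attainment condition says that $\rho$ is optimal exactly when $D^2w_\rho=0$ on $V$ (see Lemma B.2).

**Example 3.1 (Smooth interfaces).** Suppose an optimal mask has a smooth interface with unit normal $N$. On the solid side of the interface, $D^2w_\rho=N\otimes N$. The entries of $D^2w_\rho$ are harmonic in $S$, so the minimum principle shows that $w_\rho$ is convex.

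This argument needs boundary values and exact optimality. It raises three questions. (i) **Rigidity:** does convexity hold for all measurable optimal masks? (ii) **Parameterization:** what data determine such a mask? (iii) **Stability:** what remains true when the deficit is small?

For the first two questions, let $q=\rho_0/n$ and $f\in\mathcal K_{\rho_0}$. The map $T_f=\nabla w_f/q$ commutes with lattice translations, so it acts on $\mathbb T$. The *site measure* of $f$ is the pushforward
$$\nu_f=(T_f)_\#\big((1-f)\,dx\big).$$

**Theorem 3.2.** *Let $n\ge2$.*

*(a) A mask is optimal if and only if its potential is convex.*

*(b) The map $f\mapsto\nu_f$ is a weak\* homeomorphism from $\mathcal K_{\rho_0}$ onto the nonnegative measures on $\mathbb T$ of mass $1-\rho_0$. The density $f$ is $G$-invariant if and only if $\nu_f$ is.*

*(c) Suppose $\nu_f=\sum_{j=1}^k\theta_j\delta_{a_j}$, with distinct points $a_j$ and weights $\theta_j>0$. Then $f$ is an optimal mask. Its weak phase is a disjoint union of compact convex holes, one of volume $\theta_j$ for each lift of $a_j$ to $\mathbb R^n$. Its solid phase is path-connected.*

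Every optimal mask is thus determined by its site measure, although a general measure may correspond to a gray density. Let $\mathcal O_G$ denote the $G$-invariant masks in (c). They are parameterized by $G$-invariant weighted point sets of total weight $1-\rho_0$ per cell. Symmetry, volume, connectivity and optimality all hold by construction.

### 3.2. Sharp Stability in the Plane

Our main theorem answers the third question. We read $0/0$ as $0$.

**Theorem 3.3.** *Let $n=2$.*

*(a) There is $c=c(\kappa,\mu)>0$ such that, for every lattice, every $\rho_0$, every $\varepsilon\in[0,1/2]$ and every mask $\rho$,*
$$\mathcal D(\rho)\ \ge\ c\,\frac{d(\rho)^3}{d(\rho)+\varepsilon}.$$
*If $\rho$ is $G$-invariant, then $d(\rho)$ is also its $L^1$ distance from $\mathcal O_G$.*

*(b) For every planar group $G$ and every $\rho_0$, there are $C,s_0>0$, depending only on $G,\rho_0,\kappa,\mu$, with the following property. For each $s\in(0,s_0]$, some $G$-invariant mask satisfies*
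$$d(\rho)\ge s,\qquad \mathcal D(\rho)\le C\,\frac{s^3}{s+\varepsilon}\quad\text{for all }\varepsilon\in[0,1/2].$$

So any planar pattern can be made exactly optimal by changing an area fraction
$$O\big(\mathcal D^{1/2}+(\varepsilon\mathcal D)^{1/3}\big).$$
The new pattern keeps the volume and the prescribed symmetries. It is connected and has finitely many convex holes per cell, though we give no bound on their number.

### 3.3. General Theory in $\mathbb R^n$

**Theorem 3.4.** *Let $n\ge2$.*

*(a) There is $c=c(n,\kappa,\mu)>0$ such that $\mathcal D(\rho)\ge c\,d(\rho)^{n+1}$ for all masks and all $\varepsilon\in[0,1/2]$. If $\rho$ is $G$-invariant, then $d(\rho)$ is its distance from $\mathcal O_G$.*

*(b) For every $G$ and $\rho_0$ and all small $s>0$, some $G$-invariant mask has $d(\rho)\ge s$ and $\mathcal D(\rho)\le Cs^3/\varepsilon$ for all $\varepsilon\in(0,1/2]$. Here $C$ is independent of $s$ and $\varepsilon$.*

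For two elastic phases in space, the sharp exponent therefore lies between three and four.

## 4. Consequences for Design

**Stylized topology design.** Regard a density $f$ of volume $\rho_0$ as a gray picture. A *rendering* of $f$ is a sequence of masks converging to it weak\*, as increasingly fine halftones do.

**Corollary 4.1.** *Let $f$ be a $G$-invariant density of volume $\rho_0$. If $w_f$ is convex, then $f$ has a rendering by masks in $\mathcal O_G$. Otherwise $s=\operatorname{dist}_{L^1}(f,\mathcal K_{\rho_0})$ is positive, and every rendering satisfies $\liminf\mathcal D\ge c\,s^{n+1}$. In the plane, it satisfies $\liminf\mathcal D\ge c\,s^3/(s+\varepsilon)$.*

For example, a striped density $f=\rho_0+\beta\cos(k\cdot x)$ can be rendered at no cost in stiffness exactly when $|\beta|\le\rho_0/n$.

**Thermal design.** Give the two phases conductivities $1$ and $\varepsilon$. Let $\sigma^H(\rho)$ be the mean eigenvalue of the effective conductivity tensor, and let $\sigma^{HS}$ be its Hashin–Shtrikman upper bound.

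**Corollary 4.2.** *For $\varepsilon\in[0,1/2]$, every mask satisfies $\sigma^{HS}-\sigma^H(\rho)\ge c(n)\,d(\rho)^{n+1}$. In the plane, the exponent three is sharp for each fixed $\varepsilon\in(0,1/2]$.*

## 5. Conclusion

For the planar model of Section 2, we have found the exact order of the trade-off between shape and bulk stiffness. It is the same for all 17 groups. It is quadratic at distances above the stiffness ratio $\varepsilon$ and cubic below it. The sharp exponent in dimensions three and higher remains open, as does stability under a minimum feature size.

## References

- Alvarez, O., Lasry, J.-M., and Lions, P.-L. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 1997.
- Caffarelli, L., Karp, L., and Shahgholian, H. Regularity of a free boundary with application to the Pompeiu problem. *Ann. of Math.* 151, 2000.
- Cinti, E., Glaudo, F., Pratelli, A., Ros-Oton, X., and Serra, J. Sharp quantitative stability for isoperimetric inequalities with homogeneous weights. *Trans. Amer. Math. Soc.* 375, 2022.
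- Dacorogna, B. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.
- Francfort, G. and Murat, F. Homogenization and optimal bounds in linear elasticity. *Arch. Ration. Mech. Anal.* 94, 1986.
- Fusco, N., Maggi, F., and Pratelli, A. The sharp quantitative isoperimetric inequality. *Ann. of Math.* 168, 2008.
- Gilbarg, D. and Trudinger, N. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Grabovsky, Y. and Kohn, R. Microstructures minimizing the energy of a two phase elastic composite in two space dimensions. II. *J. Mech. Phys. Solids* 43, 1995.
- Hashin, Z. The elastic moduli of heterogeneous materials. *J. Appl. Mech.* 29, 1962.
- Hashin, Z. and Shtrikman, S. A variational approach to the theory of the elastic behaviour of multiphase materials. *J. Mech. Phys. Solids* 11, 1963.
- Kang, H. and Milton, G. Solutions to the Pólya–Szegő conjecture and the weak Eshelby conjecture. *Arch. Ration. Mech. Anal.* 188, 2008.
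- Lieb, E. and Loss, M. *Analysis*, 2nd ed. AMS, 2001.
- Lin, N., Chen, L., Chen, H., Cen, J., Li, C., Huang, W., and Sun, H. Planar symmetric pattern generation. arXiv:2606.02073, 2026.
- Liu, L. Solutions to the Eshelby conjectures. *Proc. R. Soc. A* 464, 2008.
- Liu, L. Hashin–Shtrikman bounds and their attainability for multi-phase composites. *Proc. R. Soc. A* 466, 2010.
- Liu, L., James, R., and Leo, P. New extremal inclusions and their applications to two-phase composites. arXiv:2107.04088, 2021.
- Müller, S. and Šverák, V. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 2003.
- Sigmund, O. A new class of extremal composites. *J. Mech. Phys. Solids* 48, 2000.
- Stein, E. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- Šverák, V. New examples of quasiconvex functions. *Arch. Ration. Mech. Anal.* 119, 1992.
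- Vigdergauz, S. Two-dimensional grained composites of extreme rigidity. *J. Appl. Mech.* 61, 1994.
- *The bulk and shear moduli of three-dimensional two-phase elastic isotropic composites: the G-closure bounds and their attainability.* arXiv:2612.49280.

## A. Background

**Optimal microstructures.** The bulk bound is attained by coated spheres (Hashin, 1962), sequential laminates (Francfort & Murat, 1986), the inclusions of Vigdergauz (1994), and the structures of Sigmund (2000). The preprint arXiv:2612.49280 extends the last family to periodic Voronoi tilings. The attainment condition is known; see Grabovsky & Kohn (1995) and Liu (2010).

The closest work is that of Liu, James & Leo (2021). They use obstacle problems to construct optimal periodic inclusions for every lattice and volume fraction, including examples with several components. The masks in Theorem 3.2(c) are of their type, and we do not claim that family as new. Theorem 3.2 supplies the converse for measurable masks and the correspondence with arbitrary measures, both of which enter the stability theorem.

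**Rigidity and stability.** For one isolated inclusion, Kang & Milton (2008) and Liu (2008) characterize ellipsoids by uniformity of the interior field. Convexity of global solutions is also a central fact for obstacle-type problems (Caffarelli, Karp & Shahgholian, 2000). Theorem 3.3 is modeled on the sharp quantitative isoperimetric inequality (Fusco, Maggi & Pratelli, 2008). We know of no earlier estimate of the distance from a periodic composite to the set of optimal ones.

**Techniques.** Lemma B.1 is a special case of the convex envelope principle of Alvarez, Lasry & Lions (1997). Integrating a determinant over a contact set is the Alexandrov–Bakelman–Pucci method. Related uses appear in Šverák (1992) and, for stability, in Cinti et al. (2022). Lemma C.1 adapts Perron's method. Appendix D borrows the $c$-transform from optimal transport, and Appendix E uses the standard realization of laminates (Müller & Šverák, 2003).

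## B. Convex Envelopes and the Deficit

### B.1. Convex Envelopes

For a symmetric matrix $M$, let $\mathcal Q(M)$ be the set of functions $\frac12Mx\cdot x+u(x)$ with $u$ continuous and periodic. We use four standard facts.

**(F1)** A function in $\mathcal Q(M)$ with bounded Laplacian lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$. If densities $f_k$ converge weak\* to $f$, then $u_{f_k}\to u_f$ in $C^1$ (Gilbarg & Trudinger, Ch. 9). For periodic $u\in H^2$, Parseval's identity gives $\|D^2u\|_2=\|\Delta u\|_2$.

**(F2)** The gradient of a Sobolev function vanishes a.e. on each level set (ibid., Lemma 7.7). Hence two $W^{2,1}_{\rm loc}$ functions have equal Hessians a.e. on the set where they agree.

**(F3)** If $z\in\mathcal Q(M)$ has bounded Hessian, each minor of $D^2z$ has mean equal to the corresponding minor of $M$. Minors are weak\* continuous along weak\* convergent sequences of bounded Hessians (Dacorogna, Ch. 8).

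**(F4)** For periodic $u\in H^2$ and $h>0$, we have $|\{|D^2u|>h\}|\le C_{\mathbb T}\|\Delta u\|_1/h$. This is the periodic form of the Calderón–Zygmund weak-type inequality (Stein, Ch. II).

**Lemma B.1.** *Let $M$ be positive definite. Suppose $z\in\mathcal Q(M)$ satisfies $\Delta z\le b$ in distributions, for a constant $b$. Then its convex envelope $\Gamma$ lies in $\mathcal Q(M)$, and*
$$\Delta\Gamma\le b,\qquad 0\le D^2\Gamma\le bI,\qquad \det D^2\Gamma=0\ \text{ a.e. on }\{\Gamma<z\}.$$

*Proof.* We have $\Gamma(x)=\inf\sum_i p_iz(x+y_i)$, where the infimum is over finite convex combinations with $\sum_i p_iy_i=0$. Each competitor lies in $\mathcal Q(M)$, has Laplacian at most $b$, and is at least $\frac12Mx\cdot x+\min u$. So $\Gamma$ is finite and convex, and it lies in $\mathcal Q(M)$.

The continuous function $\Gamma-b|x|^2/(2n)$ is an infimum of superharmonic functions, so it satisfies the mean value inequality. Thus $D^2\Gamma$ is a positive semidefinite measure with trace at most $b\,dx$. This gives the first two claims.

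Since $z$ grows superlinearly, the infimum is attained. If $\Gamma(x)<z(x)$, then $x$ lies inside a segment on which $\Gamma$ is affine. The Hessian at $x$ is therefore singular whenever it exists. ∎

### B.2. The Deficit in Terms of the Potential

For a mask $\rho$, write $w=w_\rho$ and
$$\delta(\rho)=\int_V|D^2w|^2 .$$

**Lemma B.2.** *The following hold with positive constants depending only on $n,\kappa,\mu$.*

*(a) We have $\mathcal D\ge c\delta$, and $\mathcal D\le C\delta/\varepsilon$ if $\varepsilon>0$. For every $\varepsilon\in[0,1/2]$, a mask is optimal if and only if $\delta=0$.*

*(b) If $n=2$ and $\varepsilon>0$, then $\mathcal D$ is bounded above and below by constant multiples of*
$$\inf_\Phi\Big[\int|D^2(\Phi-w)|^2+\frac1\varepsilon\int_V|D^2\Phi|^2\Big].\tag{1}$$
*Here $\Phi$ ranges over sums of a quadratic form and a periodic $H^2$ function. Smooth $\Phi$ give the same infimum.*

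*(c) For a fixed mask, $\mathcal D$ is continuous as $\varepsilon\downarrow0$.*

*Proof.* The modulus $\kappa^H$ is an infimum of nondecreasing affine functions of $\varepsilon$, so it is right-continuous. This proves (c).

Define
$$\alpha_S=\frac{\kappa^{HS}+m}{\kappa+m},\quad \alpha_V=\frac{\kappa^{HS}+m}{\varepsilon\kappa+m},\quad \gamma=\alpha_V-\alpha_S,\quad \bar e=\frac{\alpha_V}nI-\gamma D^2w .$$
Since $\varepsilon\kappa\le\kappa^{HS}\le\kappa$, we have $\frac{\kappa}{2(\kappa+m)}\le\gamma\le\frac\kappa m$. Also $\bar e=I/n-\gamma D^2u_\rho$, so $\bar e$ is an admissible strain. Its trace is $\alpha_S$ on $S$ and $\alpha_V$ on $V$.

By (F1), $2\mu\int|\bar e^D|^2=m\big(\int(\operatorname{tr}\bar e)^2-1\big)$. On $V$ we have $\bar e^D=-\gamma D^2w$. Therefore
$$\int C_\rho\bar e:\bar e=\int(E\kappa+m)(\operatorname{tr}\bar e)^2-m-2\mu(1-\varepsilon)\gamma^2\delta=\kappa^{HS}-2\mu(1-\varepsilon)\gamma^2\delta.\tag{2}$$
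This proves $\mathcal D\ge c\delta$.

Now let $\varepsilon>0$. Let $e^*$ be the minimizing strain, and put $\bar\sigma=C_\rho\bar e$. The stress $C_\rho e^*$ is divergence-free, and $\bar e-e^*$ is orthogonal to every periodic, symmetric, divergence-free field $\sigma$. Hence
$$\int C_\rho\bar e:\bar e-\kappa^H=\int C_\rho(\bar e-e^*):(\bar e-e^*)=\min_\sigma\int C_\rho^{-1}(\bar\sigma-\sigma):(\bar\sigma-\sigma).\tag{3}$$
Put $J(A)=(\operatorname{tr}A)I-A$ and $p=\varepsilon\kappa\alpha_V=\kappa\alpha_S-m\gamma$. Substitution in each phase gives
$$\bar\sigma=pI+2\mu\gamma E\,J(D^2w).$$
The field $\sigma=pI+2\mu\gamma J(D^2w)$ is divergence-free. Using it in (3), together with (2), gives $\mathcal D\le C\delta/\varepsilon$. With (c), this completes (a).

In the plane, $J$ is an isometry. The Fourier coefficient of a symmetric divergence-free field at $k\ne0$ is a multiple of $J(k\otimes k)$. So the competitors in (3) are exactly the fields $pI+2\mu\gamma J(D^2\Phi)$. By (2) and (3), $\mathcal D$ is comparable to
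$$\inf_\Phi\Big[\int_S|D^2(\Phi-w)|^2+\int_V\Big(|D^2w|^2+\frac1\varepsilon|D^2\Phi-\varepsilon D^2w|^2\Big)\Big].$$
Both $|Y|^2+\varepsilon^{-1}|X-\varepsilon Y|^2$ and $|X-Y|^2+\varepsilon^{-1}|X|^2$ are comparable to $|Y|^2+\varepsilon^{-1}|X|^2$, with absolute constants. This gives (1). The last claim in (b) follows by density. ∎

## C. Convexification by Adding Material

### C.1. An Alternative

**Lemma C.1.** *Let $S\subset\mathbb T$ be measurable, let $V=\mathbb T\setminus S$, and let $0<t\le1$. At least one of the following holds.*

*(A) Some $f\in\mathcal K_t$ equals $1$ a.e. on $S$.*

*(B) Some $f\in\mathcal K_t$ satisfies $\det D^2w_f=0$ a.e. on $V$.*

*Proof.* First suppose $S$ is open. Put $P=t|x|^2/(2n)$. Let $\mathcal A$ consist of the convex functions $\psi\in\mathcal Q(tI/n)$ such that
$$\Delta\psi\le1,\qquad \psi\le P,\qquad \int_V(P-\psi)\det D^2\psi=0 .$$
The class contains $P$. Its members have Hessians between $0$ and $I$, so the periodic functions $\psi-P$ are uniformly Lipschitz. By (F3), $\mathcal A$ is closed under uniform limits.

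If some member satisfies $\psi<P$ everywhere, then $f=\Delta\psi$ gives (B). Otherwise every member touches $P$, and $\mathcal A$ is compact. Choose $\psi\in\mathcal A$ minimizing $\int(\psi-P)$. We show that $\Delta\psi=1$ on $S$.

Take a closed ball in $S$ whose lattice translates are disjoint. Inside each translate, replace $\psi$ by the solution of $\Delta z=1$ with the same boundary values. Set $z=\psi$ elsewhere. This is harmonic replacement for the superharmonic function $\psi-|x|^2/(2n)$. Thus
$$z\in\mathcal Q(tI/n),\qquad z\le\psi,\qquad \Delta z\le1 .$$

Let $\Gamma$ be the convex envelope of $z$. At almost every point of $V\cap\{\Gamma<P\}$, one of two cases occurs.

- If $\Gamma<z$, then $\det D^2\Gamma=0$ by Lemma B.1.
- If $\Gamma=z$, then $\Gamma=\psi<P$. By (F2), $\det D^2\Gamma=\det D^2\psi=0$.

Lemma B.1 also gives $\Delta\Gamma\le1$, so $\Gamma\in\mathcal A$. Since $\Gamma\le z\le\psi$, minimality forces $z=\psi$. Hence $\Delta\psi=1$ in the ball. The ball was arbitrary, so $f=\Delta\psi$ gives (A).

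For measurable $S$, choose open sets $S_k\supset S$ with $|S_k\setminus S|\to0$. If (A) holds for one of them, it holds for $S$. Otherwise there are $f_k\in\mathcal K_t$ with
$$0\le\int_V\det D^2w_{f_k}\le|S_k\setminus S| .$$
By (F3), a weak\* limit point satisfies (B). ∎

### C.2. The Cost of the Second Case

**Lemma C.2.** *Let $\rho$ be a mask for which (B) holds with some $t\in(\rho_0,1]$. Put $a=(t-\rho_0)/n$. Then*
$$a^{n+1}\le n\,\delta(\rho).\tag{4}$$
*If $n=2$, every smooth $\Phi$ in (1) satisfies*
$$\|D^2(\Phi-w)\|_2\ge a/4\qquad\text{or}\qquad\|D^2\Phi\|_{L^2(V)}\ge a^{3/2}/4.\tag{5}$$

*Proof.* Let $\psi=w_f$ be given by (B). Then $z=\psi-w$ lies in $\mathcal Q(aI)$, and $\Delta z=f-\rho\le1$. Let $\Gamma$ be its convex envelope. Write $0\le\lambda_1\le\dots\le\lambda_n\le1$ for the eigenvalues of $D^2\Gamma$, and put $Z=\{\lambda_1>0\}$.

By Lemma B.1 and (F2), $D^2\Gamma=D^2z$ a.e. on $Z$. Since $\Delta z\le0$ on $S$, we have $Z\subset V$ up to a null set. Testing $D^2z$ on a unit null vector of $D^2\psi$ gives $\lambda_1\le|D^2w|$ on $Z$.

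The product $\lambda_2\cdots\lambda_n$ is at most $1$. It is also at most the sum of the principal minors of order $n-1$, which has mean $na^{n-1}$ by (F3). Hence
$$a^n=\int_Z\lambda_1\cdots\lambda_n\le\delta^{1/2}\Big(\int(\lambda_2\cdots\lambda_n)^2\Big)^{1/2}\le(n\delta a^{n-1})^{1/2}.$$
This is (4).

Now let $n=2$, and suppose both inequalities in (5) fail. Take $z=\psi-\Phi$ instead. It has bounded Laplacian and lies in $\mathcal Q(M)$, where
$$M=aI-\int D^2(\Phi-w),\qquad \tfrac34aI\le M\le\tfrac54aI .$$
Define $\Gamma,\lambda_1,\lambda_2,Z$ from this $z$. Again $D^2\Gamma=D^2z$ a.e. on $Z$.

On $Z\cap S$ we have $\lambda_1+\lambda_2\le\Delta(w-\Phi)$, and so
$$\lambda_1\lambda_2\le\tfrac12|D^2(\Phi-w)|^2 .$$
On $Z\cap V$ we have $\lambda_1\le|D^2\Phi|$ and $\lambda_2\le1+|D^2\Phi|$. Considering $\lambda_2\le1$ and $\lambda_2>1$ separately gives $\lambda_2\le\sqrt{\lambda_2}+|D^2\Phi|$. Thus
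$$\lambda_1\lambda_2\le|D^2\Phi|\sqrt{\lambda_2}+|D^2\Phi|^2 .$$
Finally, $\int\lambda_2\le\operatorname{tr}M\le5a/2$. By (F3), Cauchy–Schwarz and $a\le1$,
$$\frac9{16}a^2\le\det M=\int_Z\lambda_1\lambda_2\le\frac{a^2}{32}+\frac{a^{3/2}}4\sqrt{\frac{5a}2}+\frac{a^3}{16}<\frac{a^2}2 .$$
This is a contradiction. ∎

### C.3. Distance to Convex Potentials

**Proposition C.3.** *For a mask $\rho$, put $d_0=\operatorname{dist}_{L^1}(\rho,\mathcal K_{\rho_0})$. Then*
$$d_0\le2n\,(n\delta)^{1/(n+1)}.\tag{6}$$
*If $n=2$, then also $\mathcal D\ge c(\kappa,\mu)\,d_0^3/(d_0+\varepsilon)$.*

*Proof.* Case (A) holds for $t=1$. By weak\* compactness, there is a least $t^*\ge\rho_0$ for which it holds. Let $f$ be a corresponding density, and put $r=t^*-\rho_0$.

The density $\hat f=(\rho_0/t^*)f$ lies in $\mathcal K_{\rho_0}$. It has the same volume as $\rho$, so
$$d_0\le\|\hat f-\rho\|_1=2\int_S(1-\hat f)=\frac{2\rho_0r}{t^*}\le2r .$$
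If $r=0$, there is nothing to prove. Otherwise Lemma C.1 gives (B) for every $t\in(\rho_0,t^*)$. Letting $t\uparrow t^*$ in (4) proves (6).

For $n=2$ and $\varepsilon>0$, (1) and (5) give
$$\mathcal D\ge c\min(a^2,a^3/\varepsilon)\ge c\,\frac{a^3}{a+\varepsilon}.$$
The right side increases with $a$. Let $a\uparrow r/2$ and use $r/2\ge d_0/4$. Since $d_0$ does not depend on $\varepsilon$, Lemma B.2(c) gives the case $\varepsilon=0$. ∎

*Proof of Theorem 3.2(a).* If $\rho$ is optimal, then $\delta=0$, and (6) gives $\rho\in\mathcal K_{\rho_0}$. Conversely, if $w_\rho$ is convex, its Hessian on $V$ is positive semidefinite and trace-free. It therefore vanishes there, and $\delta=0$. ∎

## D. Parameterization by Site Measures

### D.1. The Correspondence

**Lemma D.1.** *The map $f\mapsto\nu_f$ is continuous and injective on $\mathcal K_{\rho_0}$.*

*Proof.* If $f_k\to f$ weak\*, then $T_{f_k}\to T_f$ uniformly by (F1). So $\int\phi(T_{f_k})(1-f_k)\to\int\phi(T_f)(1-f)$ for every continuous periodic $\phi$. This proves continuity.

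Define the continuous periodic function
$$\hat u_f(y)=\min_{x\in\mathbb R^n}\big[u_f(x)+\tfrac q2|x-y|^2\big].$$
The bracket is convex in $x$, so $x$ is a minimizer exactly when $T_f(x)=y$. For another density $f'\in\mathcal K_{\rho_0}$, it follows that
$$(u_f-u_{f'})(x)\le(\hat u_f-\hat u_{f'})(T_fx).$$
Integrate this against $1-f$, and add the same inequality with $f$ and $f'$ exchanged. We obtain
$$\int|\nabla(u_f-u_{f'})|^2=\int(u_f-u_{f'})(f'-f)\le\int(\hat u_f-\hat u_{f'})\,d(\nu_f-\nu_{f'}).$$
Thus $\nu_f=\nu_{f'}$ implies $f=f'$. ∎

**Lemma D.2.** *Every measure $\nu=\sum_{j=1}^k\theta_j\delta_{a_j}$ with $\theta_j>0$ and mass $1-\rho_0$ is a site measure.*

*Proof.* Put $c_j=\frac q2\operatorname{dist}_{\mathbb T}(\cdot,a_j)^2$. Consider functions $0\le\chi_j\le2$ with $\int\chi_j=\theta_j$. Let $u$ be the periodic mean-zero solution of $\Delta u=1-\rho_0-\sum_j\chi_j$. By weak\* compactness, we can choose the $\chi_j$ to minimize
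$$\frac12\int|\nabla u|^2+\sum_j\int c_j\chi_j .$$
The first variation shows that each $\chi_j$ minimizes $\int(u+c_j)\chi$ under its own constraints. By the bathtub principle (Lieb & Loss, Thm. 1.14), there is a number $b_j$ such that
$$\chi_j=2\ \text{ a.e. on }\{u+c_j<b_j\},\qquad \chi_j=0\ \text{ a.e. on }\{u+c_j>b_j\}.$$

Let $x_0\in\mathbb R^n$ be any minimum point of $u+c_j$, and let $a$ be a nearest lift of $a_j$. Then $F(x)=u(x)+\frac q2|x-a|^2$ has a global minimum at $x_0$. If $F(x_0)<b_j$, then $\Delta F=1-\sum_i\chi_i\le-1$ near $x_0$. This contradicts the mean value inequality. Hence $u+c_j\ge b_j$ everywhere, and $\chi_j$ is carried by the minimum points of $u+c_j$.

At every such point, the function $z=\frac q2|x|^2+u$ has a global supporting plane of slope $qa$, with $a$ as above. So $z$ equals its convex envelope $\Gamma$ a.e. on $\{\sum_j\chi_j>0\}$. Since $\Delta z\le1$, Lemma B.1 gives $\Delta\Gamma\le1$. Consequently
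$$\int|\nabla(z-\Gamma)|^2=\int(z-\Gamma)\Big(\Delta\Gamma-1+\sum_j\chi_j\Big)\le0 .$$
Thus $z$ is convex, and $f=\Delta z=1-\sum_j\chi_j$ lies in $\mathcal K_{\rho_0}$. The supporting planes show that $T_f=a_j$ in $\mathbb T$ a.e. on $\{\chi_j>0\}$. Therefore $\nu_f=\nu$. ∎

*Proof of Theorem 3.2(b).* By Lemma D.1, the map is a homeomorphism onto a compact image. By Lemma D.2, this image contains the finitely supported measures, which are dense. So the map is onto.

For $g\in G$ we have $u_{f\circ g}=u_f\circ g$. Hence $T_{f\circ g}=g^{-1}T_fg$ and $\nu_{f\circ g}=(g^{-1})_\#\nu_f$. The claim about invariance follows from injectivity. ∎

*Proof of Theorem 3.2(c).* For each lift $a$ of an atom, put $H_a=\{x\in\mathbb R^n:T_f(x)=a\}$. This is the minimum set of the coercive convex function $w_f(x)-qa\cdot x$. The sets $H_a$ are therefore compact, convex and pairwise disjoint.

By the definition of $\nu_f$, we have $f=1$ a.e. outside their union. On $H_a$ the gradient of $w_f$ is constant, so (F2) gives $f=0$ a.e. there. Thus $f$ is a mask, and $|H_a|=\theta_j$ when $a$ lifts $a_j$. It is optimal by part (a).

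There are finitely many holes modulo $L$, so they are uniformly separated. Given two solid points, choose disjoint small convex neighborhoods of the holes that avoid both points. Follow the segment between the points, making a detour along the boundary of each neighborhood it enters. These boundaries are path-connected because $n\ge2$. ∎

### D.2. Approximation by Symmetric Optimal Masks

**Corollary D.3.** *Every $G$-invariant $f\in\mathcal K_{\rho_0}$ is a weak\* limit of masks in $\mathcal O_G$. For every $G$-invariant mask $\rho$,*
$$\operatorname{dist}_{L^1}(\rho,\mathcal K_{\rho_0})=d(\rho)=\operatorname{dist}_{L^1}(\rho,\mathcal O_G).$$

*Proof.* Approximate $\nu_f$ by finitely supported measures of the same mass, and average them over the finite group $G/L$. Theorem 3.2 gives the first claim.

By inclusion of the sets involved, the three distances are nondecreasing from left to right. For any density $f$ of volume $\rho_0$,
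$$\|\rho-f\|_1=2\int_Vf .$$
This expression is unchanged when $f$ is averaged over $G/L$, and it is weak\* continuous. Average a nearest element of $\mathcal K_{\rho_0}$ and apply the first claim. ∎

*Proof of Theorems 3.3(a) and 3.4(a).* Combine Proposition C.3, Lemma B.2(a) and Corollary D.3. For a mask with no further symmetry, take $G=L$. ∎

*Proof of Corollary 4.1.* The first claim is Corollary D.3. The $L^1$ distance to $\mathcal K_{\rho_0}$ is weak\* lower semicontinuous, because $\mathcal K_{\rho_0}$ is compact. The other claims follow by applying the stability inequalities along the rendering. ∎

## E. Sharpness

### E.1. Splitting Pairs of Hessians

We construct a potential and a test function $\Phi$ together.

**Lemma E.1.** *Let $(A,B)=p(A_1,B_1)+(1-p)(A_2,B_2)$ be pairs of symmetric matrices, with $0<p<1$. Suppose $A_1-A_2$ and $B_1-B_2$ are multiples of the same $\mathbf e_i\otimes\mathbf e_i$. Let $U$ be bounded and open, and let $\eta>0$.*

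*There are $C^{1,1}$ functions $\phi,\tilde\phi$ compactly supported in $U$, and disjoint open sets $U_1,U_2\subset U$, such that*
$$(A+D^2\phi,\ B+D^2\tilde\phi)=(A_j,B_j)\quad\text{on }U_j .$$
*The volumes of $U_1$ and $U_2$ are within $\eta$ of $p|U|$ and $(1-p)|U|$. The Hessians are bounded independently of $\eta$ and $U$.*

*Proof.* Let $\omega$ be the $1$-periodic, mean-zero $C^{1,1}$ function with $\omega''=1-p$ on $(0,p)$ and $\omega''=-p$ on $(p,1)$. Choose a cutoff $\zeta\in C_c^\infty(U;[0,1])$ that equals $1$ on an open subset of nearly full measure.

Take for $\phi$ and $\tilde\phi$ the appropriate multiples of $\zeta(x)N^{-2}\omega(Nx_i)$, with $N$ large. The Hessian of this function is $\zeta\,\omega''(Nx_i)\,\mathbf e_i\otimes\mathbf e_i+O(1/N)$. The error vanishes where $\zeta$ is locally constant. ∎

### E.2. The Extremal Masks

**Proposition E.2.** *Fix $G$ and $\rho_0$. There is $c_1>0$ such that, for every $h\in(0,1/4]$, some $G$-invariant mask $\rho$ and some $\Phi$ of the form used in (1) satisfy*
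$$d(\rho)\ge c_1h,\qquad\delta(\rho)\le3h^3,\qquad\|D^2(\Phi-w_\rho)\|_2\le3h,\qquad D^2\Phi=0\ \text{ on }V.$$

*Proof.* We build a finite tree of splittings of diagonal pairs $(A,B)$. A leaf is *solid* if $\operatorname{tr}A=1$ and *weak* if $\operatorname{tr}A=0$.

Start from $A=B=q'I$, with $q'$ slightly below $q$. For $i=1,\dots,n-1$, split the $i$th entry, keeping $B=A$. In one child, raise that entry until the trace is $1$, which gives a solid leaf. In the other child, lower it to $0$ and continue. At each step the continuing child has relative weight at least $1-\rho_0$.

Only the last entry is now nonzero. Write $[x,y]$ for $\operatorname{diag}(0,\dots,0,x,y)$. Split $[0,q']$ into the weak leaf $[0,0]$ and the node $[0,1-h]$, still with $B=A$. The total weight $\beta$ of this node satisfies $(1-\rho_0)^{n-1}q'\le\beta\le1$.

At this node, split $A$ equally into $[h,1-h]$ and $[-h,1-h]$, leaving $B$ unchanged. Then split the second child in its last entry. The resulting leaves are:

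| Type | Weight | $A$ | $B$ |
|---|---|---|---|
| solid | $\beta/2$ | $[h,\,1-h]$ | $[0,\,1-h]$ |
| solid | $(1-2h)\beta/2$ | $[-h,\,1+h]$ | $[0,\,\frac{1-h}{1-2h}]$ |
| weak | $h\beta$ | $[-h,\,h]$ | $[0,\,0]$ |

The last two rows average to $A=[-h,1-h]$ and $B=[0,1-h]$, as required. The tree has the following properties.

- On every leaf $|A-B|\le2h$, and on every weak leaf $B=0$.
- The weighted sum of $|A|^2$ over the weak leaves is $2\beta h^3$.
- The matrix $A$ has the eigenvalue $-h$ on leaves of total weight $\beta/2$.
- The mean of $\operatorname{tr}A$ is $nq'$, so the weak leaves have total weight $1-nq'>1-\rho_0$.

Apply Lemma E.1 along the tree, inside the interior of a polyhedral fundamental domain of $G$. Extend the compactly supported perturbations $G$-invariantly and add them to $\frac{q'}2|x|^2$. This gives $\tilde w,\Phi\in\mathcal Q(q'I)$. Outside a set of arbitrarily small measure, their Hessians are orthogonal conjugates of the leaf pairs, in nearly the stated proportions. The Hessians stay bounded as the errors tend to zero.

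For small enough errors, the weak leaf regions have measure greater than $1-\rho_0$. Choose a $G$-invariant subset $V$ of them with measure exactly $1-\rho_0$, and let $\rho=1-\mathbf 1_V$. Then $D^2\Phi=0$ on $V$.

Keep $h$ fixed. Let $q'\uparrow q$, and let the errors tend to zero. Then $\|\Delta\tilde w-\rho\|_2\to0$, so $\|D^2(\tilde w-w_\rho)\|_2\to0$ by (F1). We can therefore fix the parameters so that $\delta\le3h^3$, $\|D^2(\Phi-w_\rho)\|_2\le3h$, and
$$\big|\{\lambda_{\min}(D^2w_\rho)<-h/2\}\big|\ \ge\ c_0:=(1-\rho_0)^{n-1}q/4 .$$
For every $f\in\mathcal K_{\rho_0}$, we have $|D^2(w_f-w_\rho)|>h/2$ a.e. on this set. By (F4), $\|f-\rho\|_1\ge c_0h/(2C_{\mathbb T})$. All optimal masks lie in $\mathcal K_{\rho_0}$, so $d(\rho)\ge c_1h$ with $c_1=c_0/(2C_{\mathbb T})$. ∎

*Proof of Theorems 3.3(b) and 3.4(b).* Take $h=s/c_1$ in Proposition E.2. Lemma B.2(a) gives $\mathcal D\le Ch^3/\varepsilon$ in every dimension.

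In the plane, inserting $\Phi$ into (1) also gives $\mathcal D\le Ch^2$, uniformly in $\varepsilon>0$. By Lemma B.2(c), this bound holds at $\varepsilon=0$ too. Finally, $\min(h^2,h^3/\varepsilon)\le2h^3/(h+\varepsilon)$. ∎

*Proof of Corollary 4.2.* Take $\kappa=1/n$ and $\mu=1/2$. Then $C_\rho A:A=E|A|^2$ and $\sigma^{HS}=n\kappa^{HS}$, while
$$\sigma^H/n=\inf_v\int E\,|I/n+\nabla v|^2 .$$
This infimum is at least $\kappa^H$. It is at most the energy in (2), because $\bar e-I/n$ is a periodic gradient. Hence
$$c\,\delta\le(\sigma^{HS}-\sigma^H)/n\le\mathcal D .$$
The left inequality, with (6) and Corollary D.3, gives the lower bound. The right inequality, with Theorem 3.3(b), gives sharpness. ∎
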